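# Sharp Input Thresholds for Synchronizing Dense Random Directed Kuramoto Networks from Every Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many oscillators must be held at a common phase so that a directed, signed Kuramoto network synchronizes in frequency from every initial state? We study this question for dense random networks of $n$ oscillators with bounded natural frequencies and bounded couplings of mean $\mu\neq0$. A symmetric network of identical oscillators needs one input. We prove that if the two directions of a link have correlation strictly between $-1$ and $1$, then at least $(1/2-o(1))n$ inputs are needed, however they are selected. This is sharp for couplings of one sign. If the two directions are independent and take infinitely many values, the optimal input fraction for identical oscillators converges to
$$\frac{\mathbb E|k_1+k_2|}{\mathbb E|k_1+k_2|+2|\mu|},$$
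where $k_1,k_2$ are independent couplings. The limit becomes $\mathbb E|k_1|/(\mathbb E|k_1|+|\mu|)$ when at least that fraction of the oscillators is detuned from the inputs by a fixed amount exceeding $|\mu|/2$. Inputs chosen without looking at the network attain these limits.

## I. Introduction

Coupled oscillators describe power systems, circadian clocks and neuronal populations. In many such systems influence is not reciprocal, and some of it is repulsive. The Kuramoto model then loses its gradient structure, and even identical oscillators may keep moving forever.

One remedy is to hold some oscillators at a fixed phase. Sahabandu, Clark, Bushnell and Poovendran [1] asked for the smallest set of such inputs that guarantees synchronization. They gave a passivity condition and a submodular algorithm for meeting it. They also plotted the number of inputs against the fraction of negative edges in small random networks.

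Their optimum is taken over the sets that pass one sufficient test, which leaves two questions open. How many inputs do the dynamics themselves require? And how much can careful selection save?

We answer both, to first order in $n$, for dense random networks with bounded couplings of nonzero mean, in the cases specified in Theorem 1. Our contributions are as follows.

- We give two deterministic conditions under which every trajectory converges, for large signed directed networks whose coupling matrix is spectrally close to a constant matrix.
- We prove that, unless opposite couplings are perfectly correlated or anticorrelated, every set of fewer than $(1/2-\varepsilon)n$ inputs fails. This determines the optimum for couplings of one sign, including unweighted random digraphs.
- For independent signed couplings with infinite support, we find the exact threshold for identical oscillators and for sufficiently detuned ones. The lower bounds hold for all input sets at once, so they limit every selection algorithm and every certificate of global convergence.

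The thresholds have a simple explanation. By sitting near phases $0$ and $\pi$ in a suitable pattern, the free oscillators can cancel the pull of the inputs on a few of their number. One such released oscillator can rotate if it is detuned. Among identical oscillators it takes two.

As in [1, Theorem 1], synchronization is required from *every* initial state. We make no claim about the number of inputs needed for almost every initial state.

Section II reviews related work, and Section III collects preliminaries. Section IV states the problem and the main theorem. Section V develops the deterministic analysis, and Section VI proves the main theorem. Section VII evaluates the thresholds, and Section VIII concludes.

## II. Related Work

Symmetric networks of identical oscillators are analytic gradient flows, so all trajectories converge by the Łojasiewicz inequality; see [2]. Almost global phase synchronization has been proved for undirected expanders and random graphs [3], and for undirected random signed graphs [4]. These results rely on the energy function.

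For directed signed networks, Delabays, Jacquod and Dörfler [5] treat acyclic graphs and oriented cycles. Their residual weight is a worst-case lower bound on the field acting on a node, and our condition (C1) is of the same kind. Large random directed networks have been studied by mean-field approximation and simulation [6], [7].

Synchronization to a pacemaker under positive coupling is analyzed in [8], and submodular input selection in [9] and [1]. The condition $R(S)>0$ of [1] requires a matrix indexed by the edges entering free nodes to be nonsingular. Its rank is at most the number of free nodes. So when all in-degrees exceed one, as they do here, the condition leaves no node free. To our knowledge, no earlier work determines the true minimum number of inputs for random directed networks.

We use three familiar ideas. The squared order parameter is the classical Lyapunov function for all-to-all coupling. Lemma 1 is a variant of a lemma of Merle and Zaag [10]. Lemma 3 is a slow–fast reduction in the spirit of Fenichel [11], proved directly because the dimension grows with $n$.

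## III. Notation and Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_1$ for the $\ell^1$ norm, $\circ$ for the entrywise product, and $\mathbf 1$ for the all-ones vector. Sets used as subscripts denote subvectors and submatrices. "With high probability" (w.h.p.) means with probability tending to one.

For real $\lambda\ne0$ and bounded continuous $g$ on $\mathbb R$, the bounded solution of $\dot w=\lambda(w-g)$ is
$$\Lambda_\lambda g(t)=\int_0^\infty e^{-\tau}g(t+\tau/\lambda)\,d\tau .$$
These operators commute, and they increase neither sup norms nor Lipschitz constants. Also $|\Lambda_\lambda g-g|\le \operatorname{Lip}(g)/|\lambda|$.

### B. Oscillation and Convergence

**Proposition 1** (Hopf bifurcation; [12], Theorem 3.4.2 and (3.4.11)). *Let $\Psi^\eta$ be a smooth family of odd planar vector fields whose Jacobian at $0$ is $J+\eta\,\mathrm{Id}$, where $J$ has nonzero purely imaginary eigenvalues. Let $Q$ be positive definite with $JQ$ antisymmetric, and put $\Delta=\operatorname{tr}(Q\,\nabla^2\operatorname{div}\Psi^0(0))$. If $\Delta\ne0$, then $-\operatorname{sign}(\Delta)\Psi^\eta$ has a hyperbolic attracting periodic orbit for some $\eta$.*

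To match this with [12], use the coordinates $Q^{-1/2}\vartheta$. There the linear part is antisymmetric, quadratic terms are absent, and the coefficient (3.4.11) equals $\Delta/16$.

**Lemma 1.** *Let $M$ be symmetric with no eigenvalue in $(-\lambda,\lambda)$, where $\lambda>0$. Let $w=(\hat w,w_0)$, with $w_0$ scalar, be bounded and $C^1$ on a half-line $[t_0,\infty)$. Suppose that*
$$\|\dot w-(M\hat w,0)\|\le\lambda\|w\|/20 .$$
*Then (i) $w$ is integrable if $w_0$ is, and (ii) either $w$ is integrable or $w_0$ is eventually nonzero.*

*Proof.* Let $a,b$ be the norms of the projections of $\hat w$ on the positive and negative spectral subspaces of $M$. Almost everywhere,
$$\dot a-\dot b\ge\lambda(a+b)-\lambda(a+b+|w_0|)/10 .$$
Integrating proves (i).

Put $q_\pm=a^2-b^2\pm w_0^2$. Then $\dot q_\pm\ge2\lambda(a^2+b^2)-\lambda\|w\|^2/10$. Hence $\dot q_-\ge\lambda q_-$ and $\dot q_+\ge-\lambda q_+$. Boundedness forces $q_-\le0$ at all times. If $q_+$ is ever positive, it stays positive, and then $2w_0^2=q_+-q_->0$. Otherwise $\|w\|^2\le2b^2$ at all times. This gives $\frac{d}{dt}b^2\le-\lambda b^2$, so $w$ decays exponentially. ∎

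## IV. Problem Formulation

Let $K_{ij}$ be the influence of oscillator $j$ on oscillator $i$, with $K_{ii}=0$. A nonempty input set $S\subseteq\{1,\dots,n\}$, of size $s$, is held at phase zero. The remaining set $F$ of free oscillators obeys
$$\dot\theta_i=\omega_i+\sum_{j=1}^nK_{ij}\sin(\theta_j-\theta_i),\qquad i\in F.\tag{1}$$
The network is *homogeneous* if $\omega=0$. We always assume $|K_{ij}|\le1$ and $|\omega_i|\le1$. Any other bound independent of $n$ reduces to this by rescaling time.

**Definition 1.** The set $S$ is *synchronizing* if $\dot\theta(t)\to0$ for every solution of (1). The smallest size of a synchronizing set is denoted $s^*$. A solution is *restless* if $\inf_{t\ge0}\|\dot\theta(t)\|>0$.

**Assumption 1.** The pairs $(K_{ij},K_{ji})$, $i<j$, are independent copies of a fixed exchangeable pair $(k,k')$ with
$$\mu=\mathbb Ek\ne0,\qquad|\operatorname{Cov}(k,k')|<\operatorname{Var}k .$$
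The vector $\omega$ is deterministic and may depend on $n$.

An atom at zero models missing edges. The assumption covers unweighted random digraphs with edge probability in $(0,1)$. It also covers random oriented graphs with $\mu\neq0$, other than equal-weight tournaments.

Let $k_1,k_2$ be independent copies of $k$, and define
$$m_1=\mathbb E|k_1|,\qquad m_2=\tfrac12\mathbb E|k_1+k_2|,\qquad\rho_d=\frac{m_d}{m_d+|\mu|}.$$
Then $\frac12\le\rho_2\le\rho_1<1$. Let $\operatorname{gap}(k)$ be the infimum of the distances between distinct points of the support of $k$. It is zero when the support is infinite.

**Theorem 1.** *Let Assumption 1 hold, and fix $\varepsilon>0$.*

*(a) Any set of at least $(\rho_1+\varepsilon)n$ nodes chosen independently of $K$ is synchronizing w.h.p. If $\omega=0$, then $(\rho_2+\varepsilon)n$ nodes suffice.*

*(b) W.h.p., $s^*\ge(\frac12-\varepsilon)n$. In particular, if $k\ge0$ or $k\le0$ almost surely, then $s^*/n\to\frac12$ in probability.*

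*(c) Suppose that $k,k'$ are independent with infinite support, and $\omega=0$. Then $s^*/n\to\rho_2$ in probability.*

*(d) Suppose that $k,k'$ are independent, and that at least $\rho_1n$ nodes have $|\omega_i|\ge\omega_*$ for a fixed $\omega_*>|\mu|/2+4\operatorname{gap}(k)$. Then $s^*/n\to\rho_1$ in probability.*

*In (a), every solution converges to an equilibrium. In (b)–(d), w.h.p. every input set whose size is at least $\varepsilon n$ below the stated threshold admits a restless solution.*

For comparison, if $k=k'$ and $\omega=0$, then (1) is an analytic gradient flow and $s^*=1$. Arbitrarily weak random nonreciprocity therefore raises the optimum to at least $(\frac12-o(1))n$.

## V. Analytical Framework for Selecting Inputs

This section is deterministic. Fix $0<|\mu|\le1$, and put
$$\varsigma=\operatorname{sign}\mu,\qquad W=K-\mu\mathbf 1\mathbf 1^T,\qquad b_i=\sum_{j\in S}K_{ij}.$$
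For $B\subseteq F$ and $x\in[-1,1]^B$, define
$$H(x)=s+\sum_{l\in B}x_l,\qquad h_i(x)=b_i+\sum_{l\in B}K_{il}x_l .$$
When $x=\cos\theta_B$, the number $h_i$ is the field of $S\cup B$ on node $i$ in the direction of the inputs. Note that
$$\|h(x)-\mu H(x)\mathbf 1\|\le\|W\|\sqrt n.\tag{2}$$

### A. Sufficient Conditions for Synchronization

**Theorem 2.** *For each $\delta>0$ there are $\varepsilon_0>0$ and $n_0$, depending only on $\delta$ and $\mu$, with the following property. Suppose $n\ge n_0$, $\|W\|\le\varepsilon_0n$ and $s-|F|\ge\delta n$. Then every solution of (1) converges if either*
$$\varsigma b_i-\sum_{l\in F}|K_{il}|\ge\delta n\quad\text{for all }i\in F,\tag{C1}$$
*or $\omega=0$ and*
$$\varsigma(b_i+b_j)-\sum_{l\in F}|K_{il}+K_{jl}|\ge2\delta n\quad\text{for all distinct }i,j\in F.\tag{C2}$$

Condition (C1) prevents the field on any node from being cancelled. Condition (C2) allows cancellation, but at only one node at a time.

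In this subsection the constants $c_0,c_1,c_2,C$ depend only on $\delta$ and $\mu$, and $C$ may change from line to line. We take $\varepsilon_0$ small and then $n$ large. Call $B$ *held* at $x$ if $\varsigma h_l(x)\ge\delta n/2$ for all $l\in B$.

**Lemma 2.** *In the setting of Theorem 2, let $B$ be held at $x$. For any $y\in\mathbb R^B$, put*
$$Y=\mathbf 1^Ty,\qquad G=Yx-Hy,\qquad\hat G=\mu Yx-h_B\circ y .$$
*Then $\|G\|\le2n\|y\|$ and $\varsigma G^T\hat G\ge c_0n^2\|y\|^2$, with $c_0>0$.*

*Proof.* The first bound is immediate. Since $\mathbf 1^TG=-sY$ and $s\ge n/2$, we have $|Y|\le2\|G\|/\sqrt n$. As $H\ge\delta n$, it follows that $\delta n\|y\|\le3\|G\|$.

Let $a=h_B/(\mu H)$. Then $a_l\ge\delta/2$, and (2) gives $\|a-\mathbf 1\|\le\varepsilon_0\sqrt n/(|\mu|\delta)$. The identity $\hat G/\mu=a\circ G+Y(\mathbf 1-a)\circ x$ now yields
$$\frac{G^T\hat G}{\mu}\ge\Big(\frac\delta2-\frac{2\varepsilon_0}{|\mu|\delta}\Big)\|G\|^2\ge\frac\delta4\|G\|^2 .$$
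Take $c_0=|\mu|\delta^3/36$. ∎

*Proof of Theorem 2.*

**Step 1: a storage inequality.** Let $B$ omit at most one node of $F$. Put $x=\cos\theta_B$, $y=\sin\theta_B$ and
$$V_B=\varsigma\,(H^2+Y^2)/(2n).$$
Then $\nabla V_B=\varsigma G/n$, and
$$\dot\theta_B=\hat G+x\circ W_{BB}y+e,\qquad\|e\|\le2\sqrt n .$$
Suppose $B$ is held throughout $[t_0,t_1]$. By Lemma 2,
$$\dot V_B\ge(c_0-2\varepsilon_0)n\|y\|^2-4\sqrt n\|y\|.$$
Set $r=16/(c_0\sqrt n)$. Since $\|\dot x\|_1\le\|y\|\|\dot\theta_B\|$, we obtain
$$\dot V_B\ge\tfrac12c_0n\|y\|^2\ge c_1\|\dot x\|_1\qquad\text{whenever }\|y\|\ge r.\tag{3}$$

The region $\|y\|\le r$ splits into closed cells indexed by the sign vector $\sigma$ of $x$. In each cell, $\|x-\sigma\|_1\le r^2$ and $V_B$ varies by at most $3r^2$.

Delete from $[t_0,t_1]$ the interval from the first visit to any cell until the last visit to that same cell. Repeat on the remaining later times. Suppose $j$ intervals are deleted, and $x$ travels an $\ell^1$ length $\ell$ during the undeleted times. Distinct cells are at $\ell^1$ distance at least one, so $j\le\ell+1$. Moreover,
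$$V_B(t_1)-V_B(t_0)\ge c_1\ell-3r^2j,\qquad\|x(t_1)-x(t_0)\|_1\le\ell+2r^2j .$$
Since $r^2=O(1/n)$, these give
$$V_B(t_1)-V_B(t_0)\ge c_2\|x(t_1)-x(t_0)\|_1-C/n.\tag{4}$$

**Step 2: all nodes but one settle near $0$ or $\pi$.** Under (C1), the set $B=F$ is always held.

Under (C2), at any time at most one $i\in F$ has $\varsigma h_i(\cos\theta_F)<\delta n$. Let $B$ omit that node, or an arbitrary node if there is none. Then $\varsigma h_l\ge3\delta n/4-1$ on $B$ until $\cos\theta_F$ has moved a distance $\delta n/4$ in $\ell^1$. At that moment choose $B$ afresh. Since $|V_B-V_F|\le1$, inequality (4) shows that each completed stage raises $V_F$ by at least one. As $V_F$ is bounded, some stage lasts forever.

In both cases, then, (4) holds at all late times with one fixed $B$. Each displacement of $x$ by $2C/(c_2n)$ raises $V_B$ by at least $C/n$, so only finitely many successive displacements of this size occur. By (3), the trajectory also visits cells at arbitrarily late times. Hence, for some $\sigma\in\{\pm1\}^B$ and all large $t$,
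$$\|x-\sigma\|_1\le C/n,\qquad\|y\|^2\le C/n.\tag{5}$$
The margin in the bound on $\varsigma h_l$ shows that $B$ is also held at $\sigma$.

**Step 3: convergence.** From now on let $h=h(\sigma)$, and define the symmetric matrix
$$M=\mu\sigma\sigma^T-\operatorname{diag}(\sigma\circ h_B).$$
In Lemma 2, take $x=\sigma$ and $y=\sigma\circ w$. Then $\hat G=Mw$, so $\|Mw\|\ge\frac12c_0n\|w\|$.

The velocity $\dot\theta_F$ is bounded and satisfies $\ddot\theta_F=J\dot\theta_F$, where
$$J=\big[K_{lj}\cos(\theta_j-\theta_l)\big]_{l,j\in F}-\operatorname{diag}\Big(\sum_{j=1}^nK_{lj}\cos(\theta_j-\theta_l)\Big).$$
By (5), $\|J_{BB}-M\|\le\varepsilon_0n+C$. If $B=F$, Lemma 1(i) with $w_0=0$ shows that $\dot\theta$ is integrable, and we are done.

Now let $F=B\cup\{i\}$ and $\omega=0$. The blocks $J_{Bi}$ and $J_{iB}$ have norm at most $\sqrt n$. By (5),
$$\dot\theta_i=-h_i\sin\theta_i+O(1),\qquad J_{ii}=-h_i\cos\theta_i+O(1).$$

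Suppose first that $|h_i|>\sqrt{\varepsilon_0}\,n$. Outside two arcs of length $O(1/|h_i|)$ about $0$ and $\pi$, the phase $\theta_i$ moves strictly from one arc toward the other. It therefore ends in one of them. Then $J$ stays within $2\varepsilon_0n$ of the fixed symmetric matrix $M\oplus(\pm h_i)$. Lemma 1(i), with $w_0=0$ and $\lambda=\sqrt{\varepsilon_0}\,n$, again makes $\dot\theta$ integrable.

Suppose instead that $|h_i|\le\sqrt{\varepsilon_0}\,n$. Then $J$ stays within $2\sqrt{\varepsilon_0}\,n$ of $M\oplus0$, so Lemma 1 applies to $(\dot\theta_B,\dot\theta_i)$ with $\lambda=c_0n/2$. Because $\omega=0$, we also have, for every $l\in F$,
$$\frac{d}{dt}\sin\theta_l=-h_l(\cos\theta_F)\cos\theta_l\sin\theta_l+\cos^2\theta_l\sum_{j\in F}K_{lj}\sin\theta_j .$$
Thus $w=(\sigma\circ\sin\theta_B,\sin\theta_i)$ solves a linear equation whose matrix is also within $2\sqrt{\varepsilon_0}\,n$ of $M\oplus0$.

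Apply Lemma 1(ii) to $w$. If $w$ is integrable, so is $\dot\theta$, since $\|\dot\theta\|\le2n\|w\|$. Otherwise $\sin\theta_i$ is eventually nonzero, so the real lift of $\theta_i$ is bounded.

In that case apply Lemma 1(ii) to $\dot\theta$. Either $\dot\theta$ is integrable, or $\theta_i$ is eventually monotone. A bounded monotone function has an integrable derivative, and Lemma 1(i) then makes $\dot\theta$ integrable. In all cases $\theta$ converges. ∎

### B. Dynamics of Released Oscillators

We now construct solutions on which the field is cancelled. Split $F=I\cup B$ with $1\le|I|\le2$, and let $\sigma\in\{\pm1\}^B$. Put $N=|B|$, $H=H(\sigma)$ and $h=h(\sigma)$. Node $j$ acts on node $i$ indirectly, through $B$, with strength
$$a_{ij}=\frac1{\mu H}\sum_{l\in B}W_{il}\sigma_lK_{lj}.$$
For $i\in I$, define the reduced vector field
$$\Phi_i(\vartheta)=\omega_i-h_i\sin\vartheta_i+\sum_{j\in I}K_{ij}\sin(\vartheta_j-\vartheta_i)+\cos\vartheta_i\sum_{j\in I}a_{ij}\sin\vartheta_j.\tag{6}$$

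**Lemma 3.** *Consider a sequence of networks with $n\to\infty$ and $\|W\|=O(\sqrt n)$, along which $s$ is constant or tends to infinity. Assume:*

- *(H1) $N$, $|H|$ and all $|h_l|$, $l\in B$, are at least $cn$ for a fixed $c>0$.*
- *(H2) For $i\in I$, we have $h_i=O(1)$ and $\max_{j\in S}|a_{ij}|\le1+o(1)$. The sums $\sum_{l\in B}W_{il}$ and $\sum_{l\in B}W_{il}\omega_l$ are $o(n)$. If $s\to\infty$, then $b_i/s\to\mu$.*

*Then, for any $\vartheta^0$ and all large $n$, there are a solution $\theta$ of (1) and a $C^1$ curve $\vartheta$ with $\vartheta(0)=\vartheta^0$ for which the errors*
$$|\dot\theta_i-\Phi_i(\vartheta)|,\qquad|\dot\vartheta_i-\Phi_i(\vartheta)|\qquad(i\in I)$$
*are $o(1)$ if $s\to\infty$, and at most $4s+4$ if $s$ is constant. The bounds are uniform in $t\ge0$.*

*Proof.* Let $\pi_l\in\{0,\pi\}$ satisfy $\cos\pi_l=\sigma_l$. We seek a solution of the form
$$\theta_l=\pi_l+\varphi+u/s+z_l\quad(l\in B),\qquad z=w+v\sigma/N,$$
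with scalars $\varphi,u,v$ and a vector $w$. If $s\to\infty$, set $\varphi\equiv0$ and $P=I$. If $s$ is constant, set $u\equiv0$ and $P=I\cup S$. Put $\vartheta_j=\theta_j-\varphi$ for $j\in P$, and
$$f_l=\omega_l+\sigma_l\sum_{j\in P}K_{lj}\sin\vartheta_j,\qquad g=\sigma^Tw,\qquad\gamma=\mu H/N .$$
We work in the region
$$\sqrt n\|w\|\le R,\qquad|u|,|v|\le4R,\qquad\text{where }R=2(|P|+2)/c.\tag{7}$$
There $\|z\|=O(n^{-1/2})$. All error terms below are uniform on this region.

**Step 1: expansion.** Linearizing $\sin(z_j-z_l)$ costs $O(n\|z\|^3)=o(1)$ in each coordinate of the right side of (1). If $s\to\infty$, linearizing the input term costs $O(s(s^{-1}+n^{-1/2})^3)=o(1)$. The natural frequency and the nodes of $P$ contribute $f_l+o(1)$. So, up to $o(1)$ per coordinate, the right side of (1) on $B$ is
$$\sigma\circ K_{BB}(\sigma\circ z)-\sigma\circ h_B\circ z-(u/s)\,\sigma\circ b_B+f .$$
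Now use $\|W_{BB}(\sigma\circ z)\|=O(1)$, the bound (2), and $\|b-\mu s\mathbf 1\|=O(\sqrt{ns})$. The exact right side becomes
$$-\sigma\circ h_B\circ w+f-\gamma v\mathbf 1+\mu(g+v-u)\sigma+e,$$
where $e$ is a continuous function of the unknowns and $\|e\|=o(\sqrt n)$. Therefore (1) holds on $B$ provided that
$$\dot w=-\sigma\circ h_B\circ w+f+e,\tag{8}$$
$$\dot v=N\mu(g+v-u),\qquad\dot\varphi+\dot u/s=-\gamma v.\tag{9}$$

For $i\in I$, the nodes of $B$ contribute
$$(h_i-b_i)\sin(u/s-\vartheta_i)+\cos(u/s-\vartheta_i)\sum_{l\in B}K_{il}\sigma_lz_l+O(\|z\|^2).$$
By (H2), equation (1) at node $i$ therefore reads
$$\begin{aligned}\dot\theta_i={}&\omega_i-h_i\sin\vartheta_i+\sum_{j\in I}K_{ij}\sin(\vartheta_j-\vartheta_i)+b_i(\sin\vartheta_i-\sin\theta_i)\\&+\cos\vartheta_i\Big[\sum_{l\in B}W_{il}\sigma_lw_l+\mu(g+v-u)\Big]+o(1).\end{aligned}\tag{10}$$
In particular, the equations for $\dot\vartheta_I$ and $\dot\varphi$ have right sides bounded on (7) by a constant $R'$ independent of $n$.

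**Step 2: bounded solutions of the linear equations.** Treat $f+e$ as a given bounded function on $\mathbb R$. Then (8) has the bounded solution
$$w_l=\Lambda_{-\sigma_lh_l}\big[\sigma_l(f_l+e_l)/h_l\big].$$
By (H1), $|w_l(t)|\le\int_{\mathbb R}\exp(-cn|\tau|)\,|(f_l+e_l)(t+\tau)|\,d\tau$. Minkowski's inequality gives
$$\sup\|w\|\le\frac{2\sup\|f+e\|}{cn}\le\frac R{\sqrt n},\tag{11}$$
and so $|g|\le R$.

If $s$ is constant, the equation for $v$ in (9) is solved by $v=-\Lambda_{N\mu}g$.

If $s\to\infty$, let $\lambda_1,\lambda_2$ be the roots of $\lambda^2-N\mu\lambda-\mu^2Hs$, with $|\lambda_1|\le|\lambda_2|$. They are real, because $H\ge s-N$ gives $N^2+4Hs\ge(N-2s)^2$. Since $N|\mu|/2\le|\lambda_2|=O(n)$, we have $|\lambda_1|\to\infty$ and $|\lambda_1|\le2s|\gamma|$. System (9) is solved by
$$u=\Lambda_{\lambda_1}\Lambda_{\lambda_2}g,\qquad v=-\dot u/(s\gamma).$$
As $|\dot u|\le2|\lambda_1|\sup|g|$, in both cases
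$$|u|,|v|\le4\sup|g|.\tag{12}$$

**Step 3: a fixed point.** Let $\mathcal X$ be the set of continuous paths $(\vartheta_I,\varphi,w,u,v)$ on $[0,\infty)$ that satisfy (7), and whose components $\vartheta_I$ and $\varphi$ are $R'$-Lipschitz and start at $\vartheta^0$ and $0$. This set is closed and convex in the topology of locally uniform convergence.

Given a path in $\mathcal X$, compute $f$ and $e$, and extend them to $t<0$ by their values at zero. Obtain new $w,u,v$ from Step 2. Obtain new $\vartheta_I$ and $\varphi$ by integrating their exact equations along the given path.

By (11) and (12), this map sends $\mathcal X$ into itself. It is continuous by dominated convergence. For fixed $n$ its image is equi-Lipschitz, hence relatively compact. The Schauder–Tychonoff theorem gives a fixed point, which is a solution of (1).

**Step 4: the reduced equation.** On this solution each $f_l$ has Lipschitz constant $O(1)$. The first inequality in (11) shows that $e$ contributes $o(1)$ to $\|w\|_1$. By (2) and (H1), $\sum_{l\in B}|h_l^{-1}-(\mu H)^{-1}|=O(n^{-1/2})$. Therefore
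$$\|w-\sigma\circ f/(\mu H)\|_1=o(1).$$
In particular $g=g_0+o(1)$, where $g_0=\mathbf 1^Tf/(\mu H)$ has Lipschitz constant $O(1)$.

Apply the formulas of Step 2 to $g_0$, and the bound (12) to $g-g_0$. If $s\to\infty$, this gives $u=g_0+o(1)$ and $v=o(1)$. If $s$ is constant, it gives $v=-g_0+o(1)$. In both cases $g+v-u=o(1)$, so by (H2) the bracket in (10) equals
$$\sum_{j\in P}a_{ij}\sin\vartheta_j+o(1).$$

If $s\to\infty$, then $\vartheta=\theta_I$ and the proof is complete. If $s$ is constant, (10) gives $|\dot\theta_i-\Phi_i|\le3s+o(1)$. Finally, $|\dot\varphi|=|\mathbf 1^Tf|/N+o(1)\le s+3+o(1)$. ∎

### C. A Robust Oscillation of Two Released Nodes

For $\{i,j\}=\{1,2\}$, consider the planar field
$$\Psi_i(\vartheta)=-(p_i+\kappa_i\cos\vartheta_j)\sin\vartheta_i+\cos\vartheta_i\,(A_i\sin\vartheta_j+D\sin\vartheta_i).\tag{13}$$

**Lemma 4.** *Let $A_1>0>A_2$. Suppose that, for some $\tau$ with $\tau^2<-A_1A_2$,*
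$$\Delta=A_1\kappa_2-A_2\kappa_1-3D(A_1-A_2)-\tau(A_1+A_2)\ne0 .$$
*Then there are $p,\vartheta^0\in\mathbb R^2$ and $\epsilon>0$ with the following property. Every $C^1$ curve that starts at $\vartheta^0$ and obeys $\|\dot\vartheta+\operatorname{sign}(\Delta)\Psi(\vartheta)\|\le\epsilon$ satisfies $\|\Psi(\vartheta(t))\|\ge2\epsilon$ for all $t\ge0$.*

*Proof.* Set $p_1=D-\kappa_1+\tau-\eta$ and $p_2=D-\kappa_2-\tau-\eta$. In Proposition 1 we may take
$$J=\begin{pmatrix}-\tau&A_1\\A_2&\tau\end{pmatrix},\qquad Q=\begin{pmatrix}A_1&\tau\\\tau&-A_2\end{pmatrix}.$$
Differentiating (13) at $\eta=0$ gives
$$\nabla^2\operatorname{div}\Psi(0)=\begin{pmatrix}\tau+\kappa_2-3D&-A_1-A_2\\-A_1-A_2&-\tau+\kappa_1-3D\end{pmatrix}.$$
The trace in Proposition 1 is therefore $\Delta$. So for some $\eta$, the field $-\operatorname{sign}(\Delta)\Psi$ has a hyperbolic attracting cycle.

Take $\vartheta^0$ on this cycle. A small sublevel set of a smooth local Lyapunov function for the cycle is compact and contains no zero of $\Psi$, and the field points strictly inward on its boundary. For small $\epsilon$, this set traps the perturbed curves and $\|\Psi\|\ge2\epsilon$ on it. ∎

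## VI. The Minimum Set of Control Inputs

We return to Assumption 1. Since $S$ may depend on $K$, we must find suitable $I$ and $\sigma$ for all $S$ at once. We state two lemmas that do this and then prove Theorem 1. The lemmas are proved in the Appendix.

Let $I$ be an ordered $d$-tuple of distinct free nodes, with $d\in\{1,2\}$, and label its nodes $1,\dots,d$. For $l\notin I$, put $\zeta_l^I=(K_{il},K_{li})_{i\in I}$. For fixed $I$ and $l$, this vector has the law of $d$ independent copies $(k_i,k_i')$ of $(k,k')$. Expectations below refer to this law. Write $\bar k_i=k_i-\mu$ and $\bar k_i'=k_i'-\mu$.

Let $\chi=\operatorname{sign}(k_1+\dots+k_d)$. Let $\Xi_d$ be the countable family of functions on $[-1,1]^{2d}$ that are a product of a monomial, the indicator of a box with rational endpoints, and either $1$ or $\chi$. The *test vectors* of $I$ are $\mathbf 1$, $\omega$, and the rows and columns of $K$ with index outside $I$.

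A sequence of tuples $I$, with $B=F\setminus I$, is *typical* if two conditions hold. First, $b_i/s\to\mu$ for $i\in I$ if $s\to\infty$. Second, for each fixed $\xi\in\operatorname{span}\Xi_d$,
$$\sum_{l\in B}\xi(\zeta_l^I)\,y_l=\mathbb E\xi\cdot\sum_{l\in B}y_l+o(n),\tag{14}$$
uniformly over the test vectors $y$ of $I$.

**Lemma 5.** *There are events $\mathcal E_n$, of probability tending to one, with the following properties. Take any sequence of matrices in $\mathcal E_n$, and any input sets with $s$ constant or tending to infinity. Then:*

1. *$\|W\|=O(\sqrt n)$, and all row sums of $K$ are $\mu n+o(n)$ uniformly.*
2. *Any subsets of $F$ of size $\Omega(n)$ contain typical $d$-tuples, for $d=1,2$.*
3. *If $k,k'$ are independent, the typical pairs can be chosen with $K_{12}\ge\mu+\eta_0$ and $K_{21}\le\mu-\eta_0$, for a fixed $\eta_0>0$.*

Suppose further that $s/n\to\rho<1$. A *profile* is a function $\psi\in\operatorname{span}\Xi_d$ such that
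$$\sup|\psi|<1,\qquad\mu\rho+(1-\rho)\mathbb E[k_i\psi]=0\quad(i=1,\dots,d).\tag{15}$$
Its *level* is $\mathcal H=\rho+(1-\rho)\mathbb E\psi$. We will draw $\sigma_l$ with mean $\psi(\zeta_l^I)$, so (15) says that the fields on $I$ cancel.

**Lemma 6.** *In the setting of Lemma 5, let $s/n\to\rho<1$ and let $I$ be typical. Take a family of profiles whose levels fill a compact interval of positive length that excludes zero. After passing to a subsequence, some member $\psi$ has the following property. For every $p\in\mathbb R^d$ and all $\alpha<\beta$ in the support of $k$, there are signs $\sigma$ satisfying (H1), (H2) and, for large $n$,*
$$\|h_I-p\|\le4(\beta-\alpha),\qquad a_{ij}=-\mu+\frac{(1-\rho)\,\mathbb E[\bar k_i\psi\bar k_j']}{\mu\mathcal H}+o(1)\quad(i,j\in I).\tag{16}$$

*Proof of Theorem 1.*

**Upper bounds.** Fix $S$ with $s\ge(\rho_d+\varepsilon)n$. Then
$$s-|F|\ge2\varepsilon n,\qquad|\mu|s-m_d|F|\ge2|\mu|\varepsilon n .$$
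By Hoeffding's inequality and a union bound, w.h.p. all left sides of (C$d$) equal $d(|\mu|s-m_d|F|)+o(n)$. By Lemma 5, Theorem 2 applies with $\delta=|\mu|\varepsilon$. This proves (a).

**Setup for the lower bounds.** A restless solution exists exactly when (1) has a nonempty compact invariant set containing no equilibrium. Indeed, the limit set of a restless solution is such a set, and every solution in such a set is restless. This property is unchanged by the time reversal $(K,\omega)\mapsto(-K,-\omega)$. We may therefore assume $\mu<0$.

Suppose one of the lower bounds fails. Then, for infinitely many $n$, some matrix in $\mathcal E_n$ has an input set at least $\varepsilon n$ below the threshold with no restless solution. Pass to a subsequence on which $s/n\to\rho$, and on which $s$ is constant or tends to infinity. We construct a restless solution in each of three cases.

**Case 1: $\rho<1/2$.** Choose a typical pair. Let $V=\operatorname{Var}k$ and $V'=\operatorname{Cov}(k,k')$, and put
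$$\psi_0=-\frac\rho{1-\rho}+t_1\bar k_1\bar k_2'+t_2\bar k_2\bar k_1',\qquad T_{ij}=\frac{1-\rho}{\mu}\,\mathbb E[\bar k_i\psi_0\bar k_j'].$$
Independence of the two pairs gives
$$T_{11}=T_{22}=-\frac{\rho V'}\mu,\qquad\begin{pmatrix}T_{12}\\T_{21}\end{pmatrix}=\frac{1-\rho}\mu\begin{pmatrix}V^2&V'^2\\V'^2&V^2\end{pmatrix}\begin{pmatrix}t_1\\t_2\end{pmatrix}.$$
The last matrix is invertible by Assumption 1, and $\rho/(1-\rho)<1$. So we can choose small $t_1,t_2$ such that
$$\sup|\psi_0|<1,\qquad T_{12}>0>T_{21},\qquad T_{12}+T_{21}\ne0 .$$

In (13), take $A_1=T_{12}$, $A_2=T_{21}$, $D=T_{11}$ and $\kappa_1=\kappa_2=0$. Since $A_1+A_2\ne0$, some admissible $\tau$ has $\Delta\ne0$. Let $p,\vartheta^0,\epsilon$ be given by Lemma 4.

For small $|\mathcal H|$, the function
$$\psi=\psi_0+\frac{\mathcal H}{1-\rho}\Big(1-\frac{\mu(\bar k_1+\bar k_2)}V\Big)$$
is a profile of level $\mathcal H$. Use the levels with sign $-\operatorname{sign}\Delta$ and magnitude in $[\mathcal H_0,2\mathcal H_0]$, for a small $\mathcal H_0>0$. Apply Lemma 6 with target $p/\mathcal H$.

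For large $n$, both $a_{ij}-T_{ij}/\mathcal H$ and $h_i-p_i/\mathcal H$ are bounded independently of $\mathcal H_0$. Lemma 3 therefore gives a solution with
$$\|\dot\vartheta-\Psi(\vartheta)/\mathcal H\|\le C_*,\qquad\|\dot\theta_I-\Psi(\vartheta)/\mathcal H\|\le C_*,$$
where $C_*$ does not depend on $\mathcal H_0$. Choose $\mathcal H_0$ so that $2\mathcal H_0C_*\le\epsilon$. Lemma 4 applies to the curve $t\mapsto\vartheta(|\mathcal H|t)$, and it yields $\|\dot\theta_I\|\ge\epsilon/|\mathcal H|$ for all $t\ge0$.

This proves the lower bound in (b). If $k$ has one sign, then $\rho_1=1/2$, and (a) supplies the matching upper bound.

**Profiles for the remaining cases.** Now $k,k'$ are independent and $1/2\le\rho<\rho_d$, with $d=2$ for (c) and $d=1$ for (d). In particular $s\to\infty$ and $m_d>|\mu|$. For small $t\ge0$, put
$$\psi=t-\frac{\mu}{m_d}\Big(t+\frac\rho{1-\rho}\Big)\chi .$$
By symmetry $\mathbb E[k_i\chi]=m_d$, so the equations in (15) hold. At $t=0$, the condition $\sup|\psi|<1$ reads $|\mu|\rho<m_d(1-\rho)$, which is exactly $\rho<\rho_d$. The level
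$$\mathcal H=\big(\rho+(1-\rho)t\big)\big(1-\mu\,\mathbb E\chi/m_d\big)$$
is positive and strictly increasing in $t$, so Lemma 6 applies. Since $\psi$ does not involve the $k_j'$, equation (16) gives $a_{ij}\to-\mu$.

**Case 2: the homogeneous threshold.** Choose a typical pair as in Lemma 5(3). Pass to a subsequence on which $K_{12}\to\kappa_1>\mu$ and $K_{21}\to\kappa_2<\mu$. In (13), take $A_i=\kappa_i-\mu$ and $D=-\mu$. With $\tau=0$,
$$\Delta=4\mu(A_1-A_2)<0 .$$
Let $p,\vartheta^0,\epsilon$ be given by Lemma 4. The support is infinite, so Lemma 6 gives signs with $\|h_I-p\|\le\epsilon/2$. Comparing (6) with (13), we get $\|\Phi-\Psi\|\le\epsilon/2+o(1)$. Lemmas 3 and 4 now give a solution with $\|\dot\theta_I\|\ge\epsilon$ for all $t\ge0$. This proves (c).

**Case 3: the heterogeneous threshold.** At least $\varepsilon n$ free nodes have $|\omega_i|\ge\omega_*$. Choose a typical one. Choose support points $\alpha<\beta$ with $|\mu|/2+4(\beta-\alpha)<\omega_*$, and apply Lemma 6 with $p=0$. Lemma 3 gives a solution with
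$$\dot\theta_i=\omega_i-h_i\sin\vartheta_i-\frac\mu2\sin2\vartheta_i+o(1).$$
The right side is bounded away from zero. This proves (d). ∎

Whenever Theorem 1 identifies the limit of $s^*/n$, taking the first nodes in any fixed order is asymptotically optimal. Even an exhaustive search with an exact test for synchronization saves only $o(n)$ inputs.

## VII. Numerical Study

We evaluate the thresholds for a weight law modeled on the experiments of [1]. Each directed edge is present independently with probability $p>0$. Its magnitude is uniform on $[1,5]$, and it is negative with probability $q\ne1/2$. Then
$$\mu=3p(1-2q),\qquad m_1=3p,\qquad m_2=3p-\tfrac{14}3p^2q(1-q),$$
and hence
$$\rho_2=\frac{9-14pq(1-q)}{9-14pq(1-q)+9|1-2q|},\qquad\rho_1=\frac1{1+|1-2q|}.$$

The table lists these limits for $p=1$. They are values of the formulas, not results of simulation.

| Negative fraction $q$ (or $1-q$) | 0 | 0.1 | 0.2 | 0.3 | 0.4 | 0.45 |
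|---|---|---|---|---|---|---|
| Homogeneous, $\rho_2$ | 0.500 | 0.518 | 0.556 | 0.627 | 0.758 | 0.860 |
| Detuned as in Theorem 1(d), $\rho_1$ | 0.500 | 0.556 | 0.625 | 0.714 | 0.833 | 0.909 |

Both fractions tend to one as attraction and repulsion come into balance.

## VIII. Conclusions

Under Assumption 1, a dense random directed Kuramoto network needs asymptotically at least half of its oscillators as inputs to synchronize from every initial state. We found the exact fraction for couplings of one sign, and for independent signed couplings in the cases of Theorem 1(c) and (d). It is the point below which the free oscillators can cancel the field on one detuned node, or on two identical ones.

The exact fraction remains open for $\mu=0$, for sparse networks, and for signed networks outside (c) and (d), such as identical oscillators with $\pm1$ couplings.

## Appendix

*Proof of Lemma 5.* We define $\mathcal E_n$ by three requirements.

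First, $\|W\|\le C_0\sqrt n$, and every row sum of $K$ is within $n^{0.9}$ of $\mu n$. An $n\times n$ matrix with independent, bounded, centered entries has norm $O(\sqrt n)$ w.h.p. [13, Theorem 4.4.5]. We apply this to the two strictly triangular parts of $W$. The row sums are controlled by Hoeffding's inequality.

Second, if $k,k'$ are independent, every set of $\lceil\sqrt n\rceil$ nodes contains $i,j$ with $K_{ij}\ge\mu+\eta_0$ and $K_{ji}\le\mu-\eta_0$. For small $\eta_0$, each pair qualifies independently with a fixed positive probability. A given set thus fails with probability $e^{-\Omega(n)}$, and there are only $e^{o(n)}$ such sets.

Third, enumerate $\Xi_d$ for $d=1,2$, and let $\xi$ range over its first $\lfloor\log n\rfloor$ members. For a tuple $I$ with test vector $y$, define
$$U_l^{I,y}=\big(\xi(\zeta_l^I)-\mathbb E\xi\big)y_l\quad(l\notin I),\qquad U_l^{I,y}=0\quad(l\in I).$$
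We require
$$|\langle U^{I,y},U^{I',y'}\rangle|\le n^{0.6}\tag{17}$$
whenever $I,I'$ are disjoint and $y$ is not a row or column indexed in $I'$. To see that this holds w.h.p., discard the at most six values of $l$ that lie in $I\cup I'$ or index $y$ or $y'$. The remaining summands are independent and bounded by $4$. They have mean zero, because $\zeta_l^{I'}$ is independent of the other factors. Hoeffding's inequality and a union bound over polynomially many choices give (17).

Now fix $K\in\mathcal E_n$, any set $F$, any family of disjoint $d$-tuples, and one of these $\xi$. Call a tuple $I$ *bad* if $|\langle U^{I,y},\mathbf 1_F\rangle|>n^{0.9}$ for some test vector $y$. Suppose $L$ tuples are bad, and pick one such $y$ for each.

In each row of the Gram matrix of these $L$ vectors, at most two entries escape (17), and each of them is at most $4n$ in absolute value. The Gram matrix therefore has norm at most $8n+Ln^{0.6}$. Hence
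$$Ln^{1.8}\le\sum_{I\text{ bad}}\langle U^{I,y},\mathbf 1_F\rangle^2\le n(8n+Ln^{0.6}),$$
so $L=O(n^{0.2})$. Over all the $\xi$ considered, only $o(n)$ tuples of the family are bad.

Finally, take a subset of $F$ of size $\Omega(n)$. If $s\to\infty$, delete the nodes with $|b_i-\mu s|>s^{3/4}$. There are only $o(n)$ of them, since $\|b-\mu s\mathbf 1\|^2=O(ns)$. From the remaining nodes form $\Omega(n)$ disjoint tuples. For assertion 3, form the pairs greedily using the second requirement. Some tuple is not bad, and such tuples form a typical sequence. ∎

*Proof of Lemma 6.*

**Choice of the profile.** Let $\mathcal H_{\min}>0$ be the least magnitude of a level in the family. For $l\in B$, consider the affine function
$$E_l(t)=\frac1n\Big(b_l+t\sum_{j\in B}K_{lj}\Big).$$
Since $\|W\|=O(\sqrt n)$, all but $O(1)$ rows satisfy
$$|b_l-\mu s|+\Big|\sum_{j\in B}K_{lj}-\mu N\Big|\le\tfrac12|\mu|\mathcal H_{\min}n .$$
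For these rows, $|E_l(\mathbb E\psi)|\ge\frac12|\mu|\mathcal H_{\min}-o(1)$ for every profile in the family.

Pass to a subsequence on which the number of exceptional rows is constant and their functions $E_l$ converge. By the row-sum estimate, each limit equals $\mu\ne0$ at $t=1$, so it has at most one zero. Choose a profile $\psi$ whose mean avoids these finitely many zeros. Then $|E_l(\mathbb E\psi)|$ is bounded away from zero, uniformly over $l\in B$.

**Fractional signs.** First allow the values $\sigma_l=\psi(\zeta_l^I)$. By (14) and (15),
$$H/n\to\mathcal H,\qquad h_l/n=E_l(\mathbb E\psi)+o(1)\quad(l\in B),\qquad h_i=o(n)\quad(i\in I).$$
Thus (H1) holds. Condition (15) also gives $(1-\rho)\mathbb E[\bar k_i\psi]=-\mu\mathcal H$. We use (14) three more times:

- With $\xi=\bar k_i\psi k_j'$ and $y=\mathbf 1$, it gives the formula for $a_{ij}$ in (16).
- With $\xi=\bar k_i\psi$ and $y$ the column of $K$ indexed by $j\in S$, it gives $a_{ij}=-N^{-1}\sum_{l\in B}K_{lj}+o(1)$. Hence $|a_{ij}|\le1+o(1)$.
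- With $\xi=\bar k_i$ and $y=\mathbf 1$ or $\omega$, it bounds the two sums in (H2).

**Rounding.** Draw $\sigma_l\in\{\pm1\}$ independently with means $\psi(\zeta_l^I)$. By Hoeffding's inequality, w.h.p. each of the $O(n)$ sums above changes by at most $n^{2/3}$.

Put $\Gamma=2(\beta-\alpha)$. Choose open intervals with rational endpoints around $\alpha$ and $\beta$, lying within $\Gamma/100$ of these points. Say that $l$ has a *type* in $\{\alpha,\beta\}^d$ if each $K_{il}$, $i\in I$, lies in the corresponding interval. By (14), every type occurs $\Omega(n)$ times in $B$. Since $\sup|\psi|<1$, w.h.p. it occurs $\Omega(n)$ times with each sign. Fix an outcome with all these properties.

**Tuning.** Flip two nodes of opposite signs whose types differ only in coordinate $i$. This changes $h_I$ by $\pm\Gamma$ times the $i$th unit vector, up to an error of norm at most $0.06\Gamma$. Both signs are available.

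Let $r=\|h_I-p\|$. If $r\ge2\Gamma$, choose the move that opposes the largest coordinate of $h_I-p$. The new squared distance is at most
$$r^2-2(0.70-0.06)\Gamma r+(1.06\Gamma)^2\le(r-\Gamma/3)^2 .$$
Initially $r=o(n)$. So after $o(n)$ moves, each using fresh nodes, we reach $r<2\Gamma=4(\beta-\alpha)$. In particular $h_i=O(1)$ for $i\in I$. The moves change every other sum by $o(n)$, so all the earlier estimates persist. ∎
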